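# THE SAMPLE COMPLEXITY OF THE CVaR MODEL FOR STOCHASTIC VARIATIONAL INEQUALITIES BEYOND THE CONVEXITY THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many samples are needed to minimize the conditional value-at-risk of the regularized gap function $g_a$ of a stochastic affine variational inequality. Ma and Huang showed that this model is convex if $M(\omega)+M(\omega)^T\succeq aI$. We show that this condition is also a statistical threshold: beyond it, no estimator has a dimension-free guarantee. We consider feasible sets in the unit ball of $\mathbb R^n$, matrices with $M+M^T\succeq 2I$, data with a fixed bound on the $q$-th moments, and $2\le a\le3$. For $N\ge(1-\alpha)^{-1}$ samples, we determine the minimax error up to absolute constants. At a fixed confidence level $\alpha$, its order is $N^{-1/2}+\min\{a-2,\sqrt{n/N}\}$ for $q=2$ and $N^{-1/2}+\min\{a-2,\sqrt{(a-2)n/N}\}$ for $q=\infty$. We also find the worst-case order of the smoothed Monte Carlo method when $\alpha\ge3/4$, the smoothing parameter is small and $N/n$ exceeds a constant depending on $\alpha$. Finally, we prove a weaker, polylogarithmic lower bound for the migration equilibrium problem.

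*Mathematics subject classification:* 90C33, 90C15, 62C20.

*Keywords and phrases:* Stochastic variational inequality, conditional value-at-risk, regularized gap function, minimax lower bound, Monte Carlo approximation.

## 1. Introduction

Let $S\subset\mathbb R^n$ be nonempty, closed and convex, and let $f(x,\omega)=M(\omega)x+Q(\omega)$ be a random affine mapping. The stochastic variational inequality problem asks for $x\in S$ such that, almost surely, $(y-x)^Tf(x,\omega)\ge0$ for all $y\in S$. Such a point rarely exists, so one minimizes a statistic of a residual instead. A standard residual is Fukushima's regularized gap function [11],

$$g_a(x,\omega)=\max_{y\in S}\Big\{(x-y)^Tf(x,\omega)-\frac a2\|x-y\|^2\Big\}.\tag{1}$$

In 2005, Chen and Fukushima [6] introduced expected residual minimization, which Luo and Lin [16] later applied to (1). In 2011, Chen and Lin [7] used the conditional value-at-risk (for short, CVaR) of the D-gap function, and obtained convexity for uniformly bounded matrices. In 2013, Ma and Huang [17] proposed the model

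$$\min_{x\in S}R(x),\qquad R(x)=\mathrm{CVaR}_\alpha(g_a(x,\cdot))=\min_{u\in\mathbb R}\big\{u+\beta^{-1}E[g_a(x,\omega)-u]_+\big\},\tag{2}$$

where $\beta=1-\alpha\in(0,1)$. Given independent samples $\omega_1,\dots,\omega_N$, they approximate it by

$$\min_{(x,u)\in S\times\mathbb R}\ u+\frac1{\beta N}\sum_{i=1}^N[g_a(x,\omega_i)-u]_\mu .\tag{3}$$

Here $[t]_\mu=(t+\mu)^2/(4\mu)$ for $|t|<\mu$, and $[t]_\mu=[t]_+$ otherwise. We allow $\mu=0$.

They proved that (2) is convex if $M+M^T\succeq aI$ almost surely, and that (3) is consistent if $M$ and $Q$ have second moments. Similar convexity conditions appear in [2, 13]. Their consistency theorem holds for every $a>0$ and gives no rate. We determine how far it can be made quantitative, for (3) and for any other method.

For $2\le q\le\infty$, let $\mathcal C_q(n)$ be the class of problems in which $S$ lies in the unit ball of $\mathbb R^n$ and

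$$M+M^T\succeq2I\ \text{ a.s.},\qquad \big\|\,\|M\|\,\big\|_{L^q}\le2,\qquad \big\|\,\|Q\|\,\big\|_{L^q}\le2.\tag{4}$$

Matrix norms are operator norms. The convexity threshold for this class is $a=2$. We assume the first condition in (4) directly, because the hypothesis $\inf\lambda_{\min}(M^TM)>0$ of [17] does not make $M+M^T$ positive definite. A plane rotation through a right angle is a counterexample.

An estimator is a measurable, possibly randomized, function $\hat x\in S$ of $N$ independent copies of $(M,Q)$. It may depend on $S,a,\alpha$ and $q$. Put

$$\operatorname{err}(\hat x)=E\,R(\hat x)-\min_SR,\qquad \mathcal E=\sup_S\ \inf_{\hat x}\ \sup_P\ \operatorname{err}(\hat x),$$

where $P$ is the law of $(M,Q)$ and $(S,P)$ ranges over $\mathcal C_q(n)$. Throughout, we write

$$\rho=[a-2]_+,\quad G=\beta^{-1/q},\quad \sigma=\frac G{\sqrt{\beta N}},\quad \tau=\frac1\beta\Big(\frac nN\Big)^{1-1/q},\quad \kappa=\frac q{2q-2},$$

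with $\kappa=1/2$ for $q=\infty$ and $0^0=1$. Note that $n/N=(\beta\tau)^{2\kappa}$. The letters $c,C$ denote positive absolute constants.

Our main result, Theorem 3, states that for $2\le a\le3$ and $\beta N\ge1$,

$$\mathcal E\asymp\sigma+\min\{\rho,\ \rho^{1-\kappa}\tau^\kappa\}.\tag{5}$$

To interpret (5), fix $\alpha$ and a small accuracy $\varepsilon$. Under the second moment condition of [17], of order $\varepsilon^{-2}$ samples suffice when $\varepsilon\ge\rho$. Once $\varepsilon\le c\rho$, every method needs of order $n\varepsilon^{-2}$ samples, however slightly $a$ exceeds the threshold. For bounded data, the latter number is $(1+\rho n)\varepsilon^{-2}$.

The closest earlier results concern general convex losses. Shalev-Shwartz et al. [21] and Feldman [10] showed that sample average approximation may need a dimension-dependent sample size, although other methods do not. Carmon, Livni and Yehudayoff [5] bounded its error by $N^{-1/2}+n/N$, up to a logarithm, for bounded Lipschitz losses. Burla and Livni [4] gave an example in linear dimension in which every empirical minimizer fails. Levy et al. [14] found the dimension-free complexity of CVaR minimization for bounded convex losses, up to logarithms. For nonconvex problems, see [9] on stationarity for weakly convex losses and [8] on integer variables.

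For $\rho=0$, our results adapt this convex theory to (2). The main contribution is the case $\rho>0$, where the lower bound applies to all estimators and is matched for each value of $\rho$. We know of no earlier result of the form (5), either for gap functions or for general weakly convex losses.

Section 2 collects properties of the risk function. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats migration equilibria.

## 2. Properties of the risk function

In Sections 2 and 3, the problem belongs to $\mathcal C_q(n)$ and $0<a\le3$. Besides the minimization formula of [20] used in (2), we need its standard dual form

$$\mathrm{CVaR}_\alpha(X)=\max\{E[\zeta X]:\ 0\le\zeta\le\beta^{-1},\ E\zeta=1\}.\tag{6}$$

Put $\ell(x,\omega)=g_a(x,\omega)+\frac\rho2\|x\|^2$ and $L=3\|M\|+2\|Q\|+7$.

**LEMMA 1.** *The function $\ell(\cdot,\omega)$ is convex and differentiable on $\mathbb R^n$. On $S$ we have $0\le\ell\le L$ and $\|\nabla\ell\|\le L$. Moreover, $\|L\|_{L^q}\le17$ and $\mathrm{CVaR}_\alpha(L)\le17G$.*

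*Proof.* After adding $\frac\rho2\|x\|^2$, the expression in (1) has Hessian $M+M^T-(a-\rho)I\succeq0$ in $x$. This gives convexity. With $y$ the unique maximizer in (1),
$$\nabla\ell=Mx+Q+(M^T-aI)(x-y)+\rho x.$$
The pointwise bounds follow from $\|x\|,\|y\|\le1$. The last two bounds follow from (4), (6) and Hölder's inequality. □

For $w=(x,v)$, define
$$\varphi(w,\omega)=Gv+\beta^{-1}[\ell(x,\omega)-Gv]_+,\qquad \Phi(w)=E\varphi(w,\omega).$$
Both functions are convex in $w$, and $\min_v\Phi(x,v)=R(x)+\frac\rho2\|x\|^2$. For $x\in S$, every minimizing $v$ lies in $[0,17]$ and satisfies $P\{\ell(x,\omega)>Gv\}\le\beta$. The subgradients of $\varphi$ have the form
$$\xi=(\zeta\nabla\ell,\ G(1-\zeta)),\qquad 0\le\zeta\le\beta^{-1}.\tag{7}$$

**LEMMA 2.** *For $K\ge1$ and $q<\infty$,*
$$E\big[L^2\,1\{L>17K\}\big]\le17^2K^{2-q}.\tag{8}$$
*For $q=\infty$ the left side is zero. Every random variable $\zeta\in[0,\beta^{-1}]$ satisfies*
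$$E\big[\zeta^2L^2+G^2(1-\zeta)^2\big]\le CN\sigma^2(1+E\zeta).\tag{9}$$

*Proof.* On $\{L>17K\}$ we have $L^2\le L^q(17K)^{2-q}$, which gives (8). Next,
$$\zeta^2L^2\le17^2G^2\beta^{-1}\zeta+\beta^{-2}L^2\,1\{L>17G\},\qquad (1-\zeta)^2\le1+\beta^{-1}\zeta .$$
Apply (8) with $K=G$, using $G^{2-q}=\beta G^2$ and $N\sigma^2=G^2/\beta$. □

We write $P$ and $P_N$ also for expectation under the true and the empirical law. Part (i) of the next lemma uses an offset in the manner of [15].

**LEMMA 3.** *Let $W\subset\mathbb R^{n+1}$ be compact with diameter at most $20$. Let $D_w(\omega)\ge0$ be measurable, with $D_{w^\circ}=0$ for some $w^\circ\in W$, and suppose $|D_w-D_{w'}|\le\Lambda(\omega)\|w-w'\|$.*

*(i) If $\Lambda$ is constant and $0<\lambda\le1$, then*
$$E\sup_{w}\big[(P-P_N)D_w-\lambda PD_w\big]\le\frac{C\Lambda n}{\lambda N}.$$

*(ii) In general, $E\sup_w(P-P_N)D_w\le C\|\Lambda\|_{L^2}\sqrt{n/N}$.*

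*Proof.* (i) For $i\ge1$, cover $W$ by at most $e^{Cni}$ closed balls of radius $2^{-i}$. In the intersection of each ball with $W$, choose a minimizer of $PD$. Let $\pi_i(w)$ be the point chosen for a ball containing $w$, and let $\pi_0(w)=w^\circ$. Then
$$D_w=\sum_{i\ge1}\Delta_i,\qquad \Delta_i=D_{\pi_i(w)}-D_{\pi_{i-1}(w)}.$$
There are at most $e^{Cni}$ possible functions $\Delta_i$, and $|\Delta_i|\le b_i:=C\Lambda2^{-i}$. Nonnegativity and the choice of $\pi_i$ give $P|\Delta_i|\le2PD_w$.

Put $\lambda_i=\lambda2^{-i/2}/5$, so that $2\sum_i\lambda_i\le\lambda$. Since $e^{-t}\le1-t+t^2$ for $|t|\le1$,
$$E\exp\Big(\frac{N\lambda_i}{b_i}\big[(P-P_N)\Delta_i-\lambda_iP|\Delta_i|\big]\Big)\le1.$$
Hence the maximum of the bracket, over all possible $\Delta_i$ and the zero function, has expectation at most $Cnib_i/(\lambda_iN)$. Summing over $i$ proves (i).

(ii) After symmetrization and conditioning on the sample, the process is sub-Gaussian for the metric $(P_N\Lambda^2/N)^{1/2}\|w-w'\|$. Dudley's entropy bound [22] gives $C(nP_N\Lambda^2/N)^{1/2}$. Now take expectations. □

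## 3. Rates of convergence of solutions

We first apply averaged stochastic approximation [19] to $\Phi$. Start at $w_1=(x_1,0)$ with $x_1\in S$, and set
$$w_{i+1}=\mathrm{Proj}_{S\times\mathbb R}\Big(w_i-\frac{\xi_i}{N\sigma}\Big),\qquad \xi_i\in\partial\varphi(w_i,\omega_i).$$
Let $\bar w=(\bar x,\bar v)$ be the average of $w_1,\dots,w_N$.

**THEOREM 1.** *If $\beta N\ge1$, then $\operatorname{err}(\bar x)\le C\sigma+\rho/2$.*

*Proof.* Let $w^\circ$ minimize $\Phi$ on $S\times\mathbb R$. Let $\zeta_i$ correspond to $\xi_i$ in (7), and put $\bar\zeta=N^{-1}\sum_iE\zeta_i$. Expanding $\|w_{i+1}-w^\circ\|^2$, summing and using (9), we obtain
$$\frac2{N\sigma}\sum_{i=1}^NE[\Phi(w_i)-\Phi(w^\circ)]+E\|w_{N+1}-w^\circ\|^2\le C(1+\bar\zeta).\tag{10}$$
The updates of $v$ telescope, as in [12], and give $Ev_{N+1}=\sqrt{\beta N}(\bar\zeta-1)$. Both terms on the left of (10) are nonnegative. Therefore $(\bar\zeta-1)^2\le C(1+\bar\zeta)$, and so $\bar\zeta\le C$.

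By (10) and convexity, $E\Phi(\bar w)\le\Phi(w^\circ)+C\sigma$. Finally, $R(\bar x)\le\Phi(\bar w)$ and $\Phi(w^\circ)\le\min_SR+\rho/2$. □

**THEOREM 2.** *If $\tau\le1$, then every measurable choice $\hat x$ of a solution of (3) satisfies*
$$\operatorname{err}(\hat x)\le C\big(\sigma+\tau+\rho^{1-\kappa}\tau^\kappa+\mu/\beta\big).$$

*Proof.* Put $\Psi(w)=\Phi(w)-\frac\rho2\|x\|^2$, and let $\Psi_N$ be its empirical version. Let $w^*$ and $w^\circ$ minimize $\Psi$ and $\Phi$, respectively, on $S\times\mathbb R$. Thus $\Psi(w^*)=\min_SR$.

Let $\hat v\ge0$ be the least minimizer of $\Psi_N(\hat x,\cdot)$, and put $\hat w=(\hat x,\hat v)$. Since $0\le[t]_\mu-[t]_+\le\mu/4$,
$$\Psi_N(\hat w)\le\Psi(w^*)+T_1,\qquad T_1=|(P-P_N)\varphi(w^*)|+\frac\mu{4\beta}.\tag{11}$$
Apply (9) with $\zeta=\beta^{-1}1\{\ell>Gv\}$. It shows that $\varphi(w^*)$ and $\varphi(w^\circ)$ have variance at most $CN\sigma^2$. In particular, $ET_1\le C(\sigma+\mu/\beta)$.

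By (11), $G\hat v\le17G+T_1+1/2$. If $\hat v>18$, then $T_1>G/2$, and hence $R(\hat x)\le17G\le34T_1$. It remains to treat the event $\hat w\in W:=S\times[0,18]$. Put
$$X=\Psi(\hat w)-\Psi(w^*)\ge R(\hat x)-\min_SR .$$

Expectation and subdifferential commute for finite integrable convex functions [3]. So there is a measurable $\xi(\omega)\in\partial\varphi(w^\circ,\omega)$ with $(P\xi)^T(w-w^\circ)\ge0$ on $S\times\mathbb R$. As $v$ is unconstrained, $E\zeta=1$ in (7). Following [5], consider the Bregman remainder
$$D_w=\varphi(w)-\varphi(w^\circ)-\xi^T(w-w^\circ)\ge0 .$$
It has Lipschitz constant $2(L+G)/\beta$ on $W$. Since $\Phi(w^\circ)\ge\Psi(w^*)$,
$$PD_{\hat w}\le\Phi(\hat w)-\Phi(w^\circ)\le X+\rho/2.\tag{12}$$
By (11), $X\le(P-P_N)D_{\hat w}+T_2$, where
$$T_2=T_1+|(P-P_N)\varphi(w^\circ)|+20\|(P-P_N)\xi\|.$$
By (9), $ET_2\le C(\sigma+\mu/\beta)$.

Choose
$$r=\max\{\rho,\tau\}\le1,\qquad K=(\beta r)^{1-2\kappa}\ge G,\qquad \lambda=\tfrac12(\tau/r)^\kappa .$$
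Apply Lemma 3(i) to $D_w1\{L\le17K\}$, and apply Lemma 3(ii) with (8) to $D_w1\{L>17K\}$. Together with (12), this gives $X\le\lambda(X+\rho/2)+T_2+T_3$, where $T_3\ge0$ and
$$ET_3\le\frac{CKn}{\lambda\beta N}+\frac{CK^{1-q/2}}\beta\sqrt{\frac nN}.$$
The last term is absent for $q=\infty$.

Substituting $n/N=(\beta\tau)^{2\kappa}$ shows that both terms are at most $Cr^{1-\kappa}\tau^\kappa$. The same bound holds for $\lambda\rho$. Since $\lambda\le1/2$ and $r^{1-\kappa}\tau^\kappa\le\tau+\rho^{1-\kappa}\tau^\kappa$, the theorem follows. □

**REMARK 1.** In [5] the remainder is centered at a minimizer of the objective. Here it is centered at a minimizer of the convexified objective, which may be far from $w^*$. Inequality (12) bounds the cost of this change. Theorems 1 and 2 use no property of the loss beyond its nonnegativity and Lemma 1.

## 4. Lower bounds

From now on, $2\le a\le3$. We use three elementary facts.

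- Dividing $S$ and $Q$ by $A$ divides the values of $g_a$ by $A^2$.
- A problem embeds in higher dimensions as $(S\times\{0\},M\oplus I,Q\oplus0)$.
- Suppose two laws differ only in that a mixture component of mass $m$ is split in the proportions $\frac{1+\gamma}2,\frac{1-\gamma}2$ under one law and in the reverse proportions under the other. If $\gamma\le\frac14\min\{1,(mN)^{-1/2}\}$, their $N$-fold products have relative entropy at most $4Nm\gamma^2\le\frac14$. By Pinsker's inequality,

$$\text{their total variation distance is at most }1/2.\tag{13}$$

**LEMMA 4.** *If $\beta N\ge1$, then $\mathcal E\ge c\sigma$.*

*Proof.* Take $S=[-1,1]$, $M=1$, $H=8G$ and $\gamma=\frac14(\beta N)^{-1/2}$. Let $Q=\pm H$ with probabilities $\beta(1\pm\gamma)/2$, and let $Q=0$ otherwise. Since $H\ge5$, the maximizer in (1) for $Q=\pm H$ is $\mp1$. The three losses are
$$l_\pm(x)=(H-1)(1\pm x)-\tfrac\rho2(1\pm x)^2,\qquad l_0(x)=\frac{x^2}{2a}\le\frac14 .\tag{14}$$
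For $|x|\le1/2$ we have $l_\pm>l_0$, so
$$R(x)=H-1-\tfrac\rho2(1+x^2)+\gamma(H-1-\rho)x.$$
Thus $R(x)-R(-1/2)\ge3\gamma G$ for $0\le x\le1/2$.

For $x\ge1/2$, a minimizing $u$ in (2) satisfies $u\le\max\{l_-(x),l_0(x)\}$. Using the same $u$ at $-x$ gives
$$R(x)-R(-x)\ge\gamma\big(l_+(x)-l_-(x)-\tfrac14\big)\ge3\gamma G.$$
So every $x\ge0$ has error at least $3\gamma G$. Under the reflected law, the same holds for every $x\le0$. By (13), any estimator has expected error at least $3\gamma G/4$ under one of the two laws. Dividing $S$ and $Q$ by $8$ puts both problems in $\mathcal C_q(1)$. □

The idea for the dimension-dependent term is as follows. Frequent scenarios create a concave term that favors certain extreme points. Rare scenarios give noisy information about which of these points is best.

**DEFINITION 1.** Let $H,A\ge1$. A *$(k,H,A)$-system* consists of a compact convex set $S$ in the ball of radius $A$ and laws $P_0$, $P_{j,b}$ of $(M,Q)$, for $1\le j\le k$ and $b\in\{0,1\}$, with the following properties.

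(i) Always $M+M^T=2I$. Under $P_0$, $M=I$ and $\|Q\|\le A$. Under $P_{j,b}$, $\|M\|\le1+H$ and $\|Q\|\le AH$.

(ii) There are numbers $B_0\le B_1$ and $h\ge H/A$, and points $x_s\in S$ for $s\in\{0,1\}^k$, such that $g_a(x_s,\cdot)=B_0$ almost surely under $P_0$, and $g_a(x_s,\cdot)=B_1+h|s_j-b|$ almost surely under $P_{j,b}$.

(iii) There are measurable $\chi_j:S\to[0,1]$ and $\delta:S\to[0,\infty)$ such that, for all $x\in S$,
$$P_0\,g_a(x,\cdot)\ge B_0+\rho\delta(x),$$
$$P_{j,b}\,g_a(x,\cdot)\ge B_1+\rho\delta(x)+h|\chi_j(x)-b|-AH\delta(x).$$

The next lemma is an Assouad-type argument. See [1] for related reductions in stochastic optimization.

**LEMMA 5.** *Let $\rho>0$ and $H=(\beta\rho)^{1-2\kappa}$. Take a $(k,H,A)$-system and divide $S$ and $Q$ by $A$. For every estimator there is a mixture of the laws of the system that satisfies (4) and for which*
$$\operatorname{err}(\hat x)\ge\frac\rho{16A^4}\min\Big\{1,\ (\beta\rho)^{-\kappa}\sqrt{k/N}\Big\}.$$

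*Proof.* Put $p=\rho/(AH)\le1$ and $\gamma=\frac14\min\{1,\sqrt{k/(p\beta N)}\}$. For $s\in\{0,1\}^k$, let
$$P^s=(1-p\beta)P_0+\frac{p\beta}k\sum_{j=1}^k\Big(\frac{1+\gamma}2P_{j,s_j}+\frac{1-\gamma}2P_{j,1-s_j}\Big).$$
Since $H(p\beta)^{1/q}\le1$, these laws satisfy (4) after scaling. We compute before scaling.

In (6), take $\zeta=(1-p)/(1-p\beta)$ on the component $P_0$ and $\zeta=\beta^{-1}$ on the others. The terms in $\delta$ cancel because $pAH=\rho$. Hence, under $P^s$,
$$R(x)\ge(1-p)B_0+pB_1+ph\frac{1-\gamma}2+\frac{ph\gamma}k\sum_j|\chi_j(x)-s_j|.$$
Taking $u=B_0$ in (2) shows that $R(x_s)$ is at most the sum of the first three terms. The last term is therefore a lower bound for $R(x)-\min_SR$.

Apply (13) to the pairs of strings that differ only in position $j$. The average over $s$ of $E|\chi_j(\hat x)-s_j|$ is then at least $1/4$. So for some $s$ the error is at least $ph\gamma/4$. To finish, use $ph\ge\rho/A^2$ and $p\beta\le(\beta\rho)^{2\kappa}$, and divide by $A^2$. □

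We now construct a system in dimension linear in $k$. The use of well separated vectors, each detected by a convex function, comes from Feldman [10]. The additional task is to realize these functions and the concave term by one gap function on one set.

**EXAMPLE 1.** Choose unit vectors $c_s\in\mathbb R^{13k}$, $s\in\{0,1\}^k$, with pairwise inner products at most $1/3$. They can be chosen greedily among normalized sign vectors: by Hoeffding's inequality, each choice excludes a fraction at most $e^{-13k/18}<2^{-k}$. In $\mathbb R^{15k+1}$, put
$$z_s=\Big(\frac s{2\sqrt k},\ \frac{\mathbf 1-s}{2\sqrt k},\ \frac{\sqrt3}2c_s,\ 0\Big),\qquad e=\big(0,\dots,0,\tfrac12\big).$$
Then $\|z_s\|=1$, and $z_s^Tz_{s'}\le1/2$ for $s\ne s'$. Let $e_{j,b}$ be the standard basis of $\mathbb R^{2k}$, and put $\nu_{s,j}=\frac1{18}(z_s,e_{j,1-s_j},1)$. Define
$$Z=\operatorname{conv}(\{z_s\}\cup\{e,-e\}),\qquad Y=\operatorname{conv}(\{\nu_{s,j}\}\cup\{0\}),\qquad S=Z\times Y\subset\mathbb R^{32k+3}.$$
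Write $x=(z,\nu)$ and $\nu=(\nu',\nu'',t)$. For $\nu,\tilde\nu\in Y$ we have
$$0\le\nu''_{j,b}\le t\le\tfrac1{18},\qquad\|\nu\|^2\le3t^2,\qquad\nu^T\tilde\nu\ge0,\qquad e^T\nu'=0.\tag{15}$$

Let $\epsilon\in\{-1,1\}$, and let $\iota\perp e$ with $\|\iota\|\le1$. The vector $\iota$ will be zero except in Theorem 4. A *frequent scenario* has $m=24$ and
$$f(z,\nu)=\big(z+\epsilon me+\iota,\ \ \nu+(0,0,\tfrac12)\big).$$
A *rare scenario of type $(j,b)$* has $m=48$ and
$$f(z,\nu)=\big(z+\epsilon me+\iota+H\nu',\ \ \nu-H(z,e_{j,b},-\tfrac32)\big).$$
In a rare scenario, $M-I$ is skew-symmetric with norm $H$. Finally, define
$$B(z)=\frac{2m-a}8-\frac\rho2\|z\|^2+\epsilon(m+1-a)e^Tz+\iota^Tz,$$
$$F_{j,b}(z)=\max_{\tilde\nu\in Y}\Big\{H\tilde\nu^T(z,e_{j,b},-\tfrac32)-\frac a2\|\tilde\nu\|^2\Big\}.$$

**LEMMA 6.** *In Example 1, the following statements hold for every $H\ge1$.*

*(i) On $S$, $g_a\ge B(z)$ in a frequent scenario and $g_a\ge B(z)+F_{j,b}(z)$ in a rare one. Equality holds if $\nu=0$.*

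*(ii) The function $F_{j,b}$ is nonnegative, convex and $(H/18)$-Lipschitz. Moreover, $F_{j,b}(\pm e)=0$ and $F_{j,b}(z_s)=h|s_j-b|$, where $h=H/36-a/216\ge H/72$.*

*(iii) With $\iota=0$ and a uniformly random sign $\epsilon$, the scenarios form a $(k,H,72)$-system.*

*Proof.* (i) In a rare scenario, insert $y=(-\epsilon e,\tilde\nu)$ in (1), where $\tilde\nu$ attains $F_{j,b}(z)$. The terms $\pm Hz^T\nu'$ cancel, and the value is
$$B(z)+F_{j,b}(z)+H\big(\tfrac32t-\nu''_{j,b}\big)-\tfrac\rho2\|\nu\|^2+(a-1)\nu^T\tilde\nu .$$
By (15), the last three terms have a nonnegative sum. In a frequent scenario, $y=(-\epsilon e,0)$ gives $B(z)+t/2-\frac\rho2\|\nu\|^2\ge B(z)$.

If $\nu=0$, the maximum over $Y$ is $F_{j,b}(z)$ or $0$, respectively. The concave function maximized over $Z$ has gradient $(a-1)z-\iota-\epsilon(m-a)e$ at $-\epsilon e$. For any other vertex $y$ of $Z$, the inner product of this gradient with $y+\epsilon e$ is at most $3\cdot\frac32-\frac{21}4<0$. So $-\epsilon e$ is the maximizer.

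(ii) The first three properties are immediate from the definition. The linear term in $F_{j,b}(z)$ takes at $\nu_{s',j'}$ the value
$$\tfrac H{18}\big(z^Tz_{s'}+1\{j'=j,\ s'_j\ne b\}-\tfrac32\big).$$
For $z=\pm e$ this is negative. For $z=z_s$ it is nonpositive unless $s'=s$, $j'=j$ and $s_j\ne b$, in which case it equals $H/36$.

In that case, a convex combination with weight $\theta$ on $\nu_{s,j}$ has squared norm at least $\theta^2/108$, by (15). Its value is thus at most $\theta H/36-a\theta^2/216$. This bound increases on $[0,1]$ and is attained at $\theta=1$.

(iii) Take $x_s=(z_s,0)$, $B_0=(48-a)/8-\rho/2$ and $B_1=B_0+6$. The first two conditions of Definition 1 then hold. Put $\delta(x)=(1-\|z\|^2)/2$, and let $\chi(x)$ be the first string $s$ for which $z_s$ is nearest to $z$.

Write $z$ as a convex combination of the vertices of $Z$, and let $\theta$ be the largest weight on any $z_s$. All inner products of vertices, except the $z_s^Tz_s$, are at most $1/2$. Hence $\|z\|^2\le(1+\theta)/2$, and
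$$\|z-z_{\chi(x)}\|\le2(1-\theta)\le8\delta(x).$$
By (ii), $F_{j,b}(z)\ge h|\chi_j(x)-b|-H\delta(x)$. Averaging (i) over $\epsilon$ gives the third condition. □

**THEOREM 3.** *Let $2\le a\le3$, $2\le q\le\infty$, $n\ge1$ and $\beta N\ge1$. Then*
$$c\big(\sigma+\min\{\rho,\rho^{1-\kappa}\tau^\kappa\}\big)\le\mathcal E\le C\big(\sigma+\min\{\rho,\rho^{1-\kappa}\tau^\kappa\}\big).$$
*The lower bound already holds for polytopes and finitely supported laws with $M+M^T=2I$.*

*Proof.* For the upper bound, use Theorem 1 if $\tau\ge\rho$, and Theorem 2 with $\mu=0$ if $\tau<\rho$.

Lemma 4 gives $\mathcal E\ge c\sigma$, which settles the case $\rho=0$. Since $\kappa\le\frac12+\frac1q$, we have $\rho^{1-\kappa}\tau^\kappa\le\beta^{-\kappa}\sqrt{n/N}\le\sqrt n\,\sigma$. So Lemma 4 also settles the case $n<35$.

Otherwise, apply Lemmas 5 and 6 with $k=\lfloor n/35\rfloor$. As $\sqrt{n/N}=(\beta\tau)^\kappa$, they give $\mathcal E\ge c\rho\min\{1,(\tau/\rho)^\kappa\}$. □

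**REMARK 2.** Fix $\alpha$, $q$ and $a\in(0,3]$. By Theorems 1 and 3, $\sup_n\mathcal E\to0$ as $N\to\infty$ if and only if $a\le2$. On $\mathcal C_q(n)$, the range of $a$ in [17, Theorem 1(i)] is therefore exactly the range in which (2) can be solved with a dimension-free sample size. No reformulation of (2) enlarges it.

We next show that Theorem 2 is sharp for the method (3) itself.

**THEOREM 4.** *Let $2\le a\le3$, $\alpha\ge3/4$, $\tau\le1$ and $0\le\mu\le\beta/72^2$. For every measurable rule that selects a solution $\hat x$ of (3), there is a problem in $\mathcal C_q(n)$ with*
$$\operatorname{err}(\hat x)\ge c\big(\sigma+\tau+\rho^{1-\kappa}\tau^\kappa\big).$$

*Proof.* By Theorem 3, it suffices to obtain the bound $c\tau$. The assumption $\tau\le1$ implies $n\le\beta N$, and hence $\tau\le\sqrt n\,\sigma$. So we may assume $n\ge35$.

Use Example 1 with $k=\lfloor n/35\rfloor$ and $H=(N/k)^{1/q}$. Give each rare type $(j,0)$ probability $1/(8N)$, and give the remaining probability to the frequent scenarios. The sign $\epsilon$ is independent and uniform.

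Let $\psi_j(z)\in[0,1]$ be $2\sqrt k$ times the $j$-th coordinate of $z\in Z$, so that $\psi_j(z_s)=s_j$. For a sufficiently small $\eta>0$, define $\iota$ by $\iota^Tz=-\eta^2\sum_{i\le k}\psi_i(z)$ in frequent scenarios, and add $\eta\psi_j(z)$ in type $(j,0)$. After division of $S$ and $Q$ by $72$, the problem satisfies (4). We compute before scaling, where the smoothing parameter, still written $\mu$, is at most $\beta$.

By the inequalities of Markov and Hoeffding, the following event has probability at least $1/2$: there are at most $k/2$ rare samples, and each sign occurs at least $N/4$ times. We work on this event. Let $U$ be the set of observed indices $j$, and let $s$ be the indicator of its complement.

Let $y(z)\in\mathbb R^N$ be the vector of sampled losses at $(z,0)$, and put
$$\mathcal R(y)=\min_u\Big\{u+\frac1{\beta N}\sum_i[y_i-u]_\mu\Big\}.$$
If $(\hat z,\hat\nu)$ solves (3), then $\hat z$ minimizes $\mathcal R(y(z))$, by Lemma 6(i) and monotonicity. Put $\theta=4e^T\hat z$. At least $N/4\ge\beta N$ samples have $\epsilon\theta=|\theta|$. Thus
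$$B_0+\tfrac{11}2|\theta|-k\eta^2\le\mathcal R(y(\hat z))\le\mathcal R(y(z_s))\le B_0+\frac{3k}{\beta N}+\frac14 .$$
Since $k\le\beta N/35$, this gives $|\theta|\le1/16$ for small $\eta$.

We claim that $\hat z=z':=(1-|\theta|)z_s+\theta e$. By Lemma 6(ii), $F_{j,0}(z')=0$ for $j\in U$. Each rare entry of $y(z')$ exceeds each frequent entry by at least $6-70|\theta|/4>0$.

Optimality in $u$ yields a subgradient $\pi$ of $\mathcal R$ at $y(z')$ with
$$\sum_i\pi_i=1,\qquad \beta N\pi_i\in\partial[\,\cdot\,]_\mu\big(y_i(z')-u\big)\subset[0,1].$$
The rare samples carry total weight at most $1/2$, so some frequent sample has weight at least $1/(2N)$. By monotonicity of the subdifferential, so does every rare sample.

Write $\hat z=\sum_{s'}\lambda_{s'}z_{s'}+\theta e$ with $\lambda_{s'}\ge0$ and $\sum\lambda_{s'}\le1-|\theta|$. Then $\|\hat z\|\le\|z'\|$. The numbers
$$d_1=\sum_{j\in U}\psi_j(\hat z),\qquad d_2=\sum_{j\notin U}\big(1-|\theta|-\psi_j(\hat z)\big)$$
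are sums of nonnegative terms. The subgradient inequality gives
$$0\ge\mathcal R(y(\hat z))-\mathcal R(y(z'))\ge\Big(\frac\eta{2N}-\eta^2\Big)d_1+\eta^2d_2.$$
Hence $d_1=d_2=0$ if $\eta<1/(2N)$. Since $|U|<k$, this forces $\lambda_s=1-|\theta|$, which proves the claim.

It follows that $\|\hat z-z_s\|\le1/8$. So $F_{j,0}(\hat z)\ge H/144$ for the at least $k/2$ indices $j\notin U$. Put $p=k/(8\beta N)$. As in the proof of Lemma 5,
$$R(\hat x)\ge B_0+6p+\frac{pH}{288}-k\eta^2,\qquad R(x_{(0,\dots,0)})\le B_0+6p .$$
Since $pH\ge c\tau$, a small enough $\eta$ gives the result. □

**REMARK 3.** Under the assumptions of Theorem 4, with $\mu\le\beta\sigma$, the worst-case error of (3) has order $\sigma+\tau+\rho^{1-\kappa}\tau^\kappa$. The method is therefore minimax optimal when $\tau\le\rho$. At $a=2$ and $q=2$, where (3) is a convex program, it loses a factor of order $\sqrt n$. Making a block of message coordinates select a bad code word is an idea of Burla and Livni [4], who use a link function for this purpose.

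## 5. An application

Consider the migration equilibrium problem of [17, 18] with two locations and $J$ classes. The feasible populations satisfy $p^i_1,p^i_2\ge0$ and $p_1^i+p_2^i=\bar p^i$, and $f$ is the negative of the utility vector. These sets are much simpler than the polytope of Example 1, yet the sample size is still not dimension-free when $a>2$.

**THEOREM 5.** *Let $2<a\le3$, and let $t\ge1$ be an integer. There are $c_t>0$ and $J_t$, depending only on $t$, such that the following holds for $J\ge J_t$. There is a two-location migration set in the unit ball, with at most $J$ classes, on which every estimator satisfies*
$$\operatorname{err}(\hat x)\ge c_t\,\rho\min\Big\{1,\ (\beta\rho)^{-\kappa}\sqrt{(\log J)^t/N}\Big\}$$
*for some law of affine utilities obeying (4).*

*Proof.* In the orthonormal coordinates $(p_1^i\mp p_2^i)/\sqrt2$, a migration set is a centered box times a point. A system on any box can be translated to a centered box and extended by the identity in the constant coordinates. This preserves the gap values and changes $A$ by an absolute factor. By Lemma 5, it suffices to construct, for every $H\ge1$, a $(k,H,A_t)$-system on a box of dimension at most $J$, with $k\ge c_t(\log J)^t$ and $A_t$ depending only on $t$.

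We use Reed–Muller codes. Put
$$r=2^t,\qquad m=\lfloor\log_2J\rfloor-r-1,\qquad d=2^{m+1},\qquad k=\binom mt .$$
Let $I_1,\dots,I_k$ be the $t$-element subsets of $\{1,\dots,m\}$. Index the coordinates of $\mathbb R^d$ by $(y_0,\dots,y_m)\in\{0,1\}^{m+1}$, and set
$$z_s(y)=(-1)^{y_0+\sum_js_j\prod_{i\in I_j}y_i}.$$
Then $\mathbf 1^Tz_s=0$. For each $j$, fixing the variables outside $I_j$ partitions the coordinates into $d/r$ blocks of size $r$. The product of $z_s$ over each block is $(-1)^{s_j}$, because every other term in the exponent omits a variable of $I_j$.

Put $\eta=2^{-r}$. Let $V_{j,b}$ have one row for each block $T$ of the $j$-th partition and each pattern $\pi\in\{-1,1\}^T$ with product $(-1)^{1-b}$. The row is $\eta\pi$, extended by zeros. There are $d'=2^{r-1}d/r$ rows, $\|V_{j,b}\|\le1$, and $d+d'\le J$.

On $[-1,1]^d\times[0,\eta/3]^{d'}$, with a uniform sign $\epsilon$, define $P_0$ and $P_{j,b}$ respectively by
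$$f(z,\nu)=(z+5\epsilon\mathbf 1,\ \ \nu+\mathbf 1),$$
$$f(z,\nu)=\big(z+5\epsilon\mathbf 1+HV_{j,b}^T\nu,\ \ \nu-HV_{j,b}z+H\eta(r-1)\mathbf 1\big).$$
Put $\delta=\frac1{2d}\sum_i(1-z_i^2)$ and
$$F_{j,b}(z)=\sum_{T,\pi}\ \max_{0\le v\le\eta/3}\Big\{H\eta v(\pi^Tz_T-r+1)-\frac a2v^2\Big\}.$$

Under $P_{j,b}$, insert $(-\epsilon\mathbf 1,\tilde\nu)$ in (1), with $\tilde\nu$ attaining these maxima, and average over $\epsilon$. The result is
$$d(4-\rho+\rho\delta)+F_{j,b}(z)+H\eta(r-1)\mathbf 1^T\nu-\tfrac\rho2\|\nu\|^2+(a-1)\nu^T\tilde\nu .$$
The last three terms have a nonnegative sum. Under $P_0$, the point $(-\epsilon\mathbf 1,0)$ similarly gives at least $d(4-\rho+\rho\delta)$. At $x_s=(z_s,0)$, formula (14) with $H=5$ and the identity $\mathbf 1^Tz_s=0$ show that, for both signs, the losses are exactly $d(4-\rho)$ under $P_0$ and $d(4-\rho)+F_{j,b}(z_s)$ under $P_{j,b}$.

Let $\bar z$ be the sign vector of $z$, with zeros rounded to $1$. Let $\chi_j$ be the fraction of blocks of the $j$-th partition on which $\bar z$ has product $-1$. A summand of $F_{j,b}(\bar z)$ vanishes unless $\bar z_T=\pi$. In that case it equals
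$$h_0=H\eta^2/3-a\eta^2/18\ge H\eta^2/6.$$
Hence $F_{j,b}(\bar z)=d(h_0/r)|\chi_j-b|$. Moreover, $F_{j,b}$ is $H$-Lipschitz for the $\ell_1$ norm, and $\|z-\bar z\|_1\le2d\delta$. Therefore
$$F_{j,b}(z)\ge d\big((h_0/r)|\chi_j-b|-2H\delta\big).$$
Dividing the box and $Q$ by $\sqrt d$ gives the required system, with $B_0=B_1=4-\rho$ and $h=h_0/r$. □

**REMARK 4.** Theorem 5 excludes every sample bound of the form $C(\varepsilon)(\log J)^{t_0}$ with a fixed exponent $t_0$. It does not match the general upper bound, which is linear in $J$. We have not determined the exact order for migration sets.
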